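\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\begin{center}
{\large\bf Dynkin game under ambiguity: a proof by first meeting times}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of H.~Wu's theorem on Dynkin's game under $g$-expectation. In a Brownian filtration, with continuous square-integrable barriers and a Lipschitz generator satisfying $g(t,x,0)=0$, a solution of the associated doubly reflected Backward Stochastic Differential Equation (BSDE) is the value of the game, and its hitting times of the barriers form a saddle point. The proof uses one stopping time and It\^o's formula for a square. It calls on no comparison theorem and no theory of $g$-martingales. We also shorten the proof of Wu's constrained theorem, in which the barriers are bounded and the lower one is nondecreasing.
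\end{abstract}

\noindent{\bf Keywords:} Ambiguity, BSDE, Dynkin game, first meeting time, reflected BSDE.

\section{Introduction}

Zero-sum games of stopping go back to E.~B.~Dynkin \cite{Dy}. In continuous time, J.~Cvitani\'c and I.~Karatzas \cite{CK} identified their value with the solution of a BSDE reflected between two barriers. H.~Wu \cite{Wu} extended this identification to players who face ambiguity and evaluate the reward by a nonlinear $g$-expectation. The purpose of this paper is to simplify the proof of that result.

The game is the following. Let $L\le U$ be continuous adapted processes on $[0,T]$, and let $\cT_t$ be the set of stopping times with values in $[t,T]$. The maximizer chooses $\tau\in\cT_t$, the minimizer chooses $\sigma\in\cT_t$, and the reward is
\[
R(\tau,\sigma)=L(\tau)1_{\{\tau\le\sigma\}}+U(\sigma)1_{\{\sigma<\tau\}}.
\]
With the payoff $J(\tau,\sigma)=\cE^g_t[R(\tau,\sigma)]$, the lower and upper values are
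\begin{equation}\label{values}
\underline V_t=\esssup_{\tau\in\cT_t}\essinf_{\sigma\in\cT_t}J(\tau,\sigma),
\qquad
\overline V_t=\essinf_{\sigma\in\cT_t}\esssup_{\tau\in\cT_t}J(\tau,\sigma).
\end{equation}
To solve the game it is enough to find a random variable $v$ and $\tau_t^*,\sigma_t^*\in\cT_t$ with
\begin{equation}\label{goal}
J(\tau,\sigma_t^*)\le v\le J(\tau_t^*,\sigma)\qquad\text{for all }\tau,\sigma\in\cT_t.
\end{equation}
Indeed, the choice $(\tau,\sigma)=(\tau_t^*,\sigma_t^*)$ gives $v=J(\tau_t^*,\sigma_t^*)$, so this pair is a saddle point. Moreover $\overline V_t\le v\le\underline V_t\le\overline V_t$, so $v$ is the value.

The earlier proofs known to us follow the martingale method. Wu combines the comparison theorem with time consistency in four cases. The shortest version we know is that of R.~Dumitrescu, M.-C.~Quenez and A.~Sulem \cite[Lemma 4.4 and Theorem 4.6]{DQS}, who allow jumps. They show that the reflected solution $X$ is a strong $g$-submartingale up to $\tau_t^*$ and a strong $g$-supermartingale up to $\sigma_t^*$, and then use the monotonicity of $\cE^g$. The same scheme is followed by E.~Bayraktar and S.~Yao \cite{BY} for integrable data, and by T.~Klimsiak and M.~Rzymowski \cite{KR} without Mokobodzki's condition. Its analytic content lies in the comparison theorem for super- and subsolutions.

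We replace this scheme by one observation. Fix one player's candidate strategy and let the other deviate. If the deviation does better than $X$ at time $t$, then its payoff process must meet $X$ by the end of the game. Until they meet, the reflection has the sign required in the classical uniqueness estimate. That estimate forces the two processes to agree already at time $t$, which is a contradiction. We prove the estimate in a few lines, so the only result on BSDEs quoted in the unconstrained case is the existence theorem that defines $\cE^g$.

The ingredients are classical. The estimate is the one behind uniqueness in \cite{PP,EK,CK}, and the pathwise properties of the hitting times are those used in \cite{CK,Wu}. Stopping two continuous solutions when they meet is an old device for scalar differential equations, and a related localization for BSDEs appears in S.~N.~Cohen and R.~J.~Elliott \cite[Section 7]{CE}. Our contribution is to notice that these facts alone solve the game. We cover the whole setting of \cite{Wu}, but not the more general settings of \cite{BY,DQS,KR}.

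Section 2 fixes the framework and proves the estimate. Section 3 treats the game, first without and then with constraints.

\section{BSDE, reflection and constraints}

Let $W$ be a $d$-dimensional Brownian motion and $(\cF_t)_{0\le t\le T}$ its augmented filtration. Denote by $S^2$ the space of continuous adapted real processes $X$ with $E\sup_sX(s)^2<\infty$, and by $H^2$ the space of predictable processes $Y$ with $E\int_0^T|Y(s)|^2ds<\infty$. Relations between random variables hold almost surely.

A generator is a real function $g(\omega,s,x,y)$, with $x\in\mathbb R$ and $y\in\mathbb R^d$, which is predictable in $(\omega,s)$. All generators in this paper satisfy, for some constant $M$,
\begin{gather}
|g(s,x_1,y_1)-g(s,x_2,y_2)|\le M(|x_1-x_2|+|y_1-y_2|),\tag{A1}\\
g(\cdot,x,y)\in H^2\quad\text{for all }x,y,\tag{A2}\\
g(s,x,0)=0\quad\text{for all }s,x.\tag{A3}
\end{gather}
By E.~Pardoux and S.~Peng \cite{PP}, for each $\xi\in L^2(\cF_T)$ there is a unique $(x,y)\in S^2\times H^2$ with
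\begin{equation}\label{bsde}
-dx(s)=g(s,x(s),y(s))\,ds-y'(s)\,dW(s),\qquad x(T)=\xi.
\end{equation}
The $g$-expectation of $\xi$ at a stopping time $\nu\le T$ is $\cE^g_\nu[\xi]:=x(\nu)$.

\begin{definition}
Let $\nu\le T$ be a stopping time. A \emph{$g$-triple} on $[\nu,T]$ consists of a process $X$, continuous and adapted on $[\nu,T]$ with $E\sup_{[\nu,T]}X^2<\infty$, a process $Y\in H^2$, and a continuous adapted process $K$ of finite variation, such that
\[
-dX(s)=g(s,X(s),Y(s))\,ds+dK(s)-Y'(s)\,dW(s)\quad\text{on }[\nu,T].
\]
\end{definition}

The following uniqueness estimate is the only stochastic calculation we need.

\begin{pro}\label{est}
Let $\nu\le\theta\le T$ be stopping times, let $(X_i,Y_i,K_i)$, $i=1,2$, be $g$-triples on $[\nu,T]$, and put $D=X_1-X_2$. If the measure $D\,d(K_1-K_2)$ is nonpositive on $[\nu,\theta]$, then
\[
D(\nu)^2\le e^{cT}E[D(\theta)^2\mid\cF_\nu],\qquad c=M^2+2M.
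\]
\end{pro}

\begin{proof}
Put $Z=Y_1-Y_2$ and $b=g(\cdot,X_1,Y_1)-g(\cdot,X_2,Y_2)$. It\^o's formula gives
\[
d(e^{cs}D^2)=e^{cs}\big[(cD^2+|Z|^2-2Db)\,ds-2D\,d(K_1-K_2)+2DZ'\,dW\big].
\]
By (A1), $cD^2+|Z|^2-2Db\ge(M|D|-|Z|)^2\ge0$. So $e^{cs}D(s)^2$ is a local submartingale on $[\nu,\theta]$. It is dominated by the integrable variable $e^{cT}\sup_{[\nu,T]}D^2$, hence it is a submartingale there, and the claim follows.
\end{proof}

Two special cases with $K_1=K_2=0$ and $\theta=T$ will be used:
\begin{gather}
\cE^g_\nu[\xi]=\xi\qquad\text{for }\xi\in L^2(\cF_\nu),\label{const}\\
E\big|\cE^g_t[\xi]-\cE^g_t[\eta]\big|^2\le e^{cT}E|\xi-\eta|^2\qquad\text{for }\xi,\eta\in L^2(\cF_T).\label{cont}
\end{gather}
For \eqref{const}, note that $(\xi,0,0)$ is a $g$-triple on $[\nu,T]$ by (A3).

\begin{definition}[Reflected BSDE]\label{rbsde}
Let $L,U\in S^2$ with $L\le U$. A solution of the reflected BSDE with generator $g$, barriers $L,U$ and terminal value $L(T)$ is a $g$-triple $(X,Y,K)$ on $[0,T]$ such that $X(T)=L(T)$, $L\le X\le U$ and $K=K^+-K^-$, where $K^\pm\in S^2$ are nondecreasing, start from $0$, and satisfy
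\begin{equation}\label{skor}
\int_0^T(X-L)\,dK^+=\int_0^T(U-X)\,dK^-=0.
\end{equation}
\end{definition}

Two solutions satisfy $(X_1-X_2)\,d(K_1-K_2)\le0$ by \eqref{skor}, so $X$ is unique by Proposition \ref{est}.

The rest of this section is needed only in the constrained case. Let $\phi\ge0$ satisfy (A1)--(A3), and put $g_m=g+m\phi$ for $m=1,2,\dots$. Each $g_m$ satisfies (A1)--(A3), with its own constant.

\begin{definition}[Constrained BSDE]
A constrained supersolution with terminal value $\xi$ is a triple $(X,Y,C)$ with $\phi(s,X(s),Y(s))=0$ for $ds\otimes dP$-almost every $(s,\omega)$ and
\[
X(t)=\xi+\int_t^Tg(s,X(s),Y(s))\,ds+C(T)-C(t)-\int_t^TY'(s)\,dW(s),\quad 0\le t\le T.
\]
Here $Y\in H^2$, the processes $X$ and $C$ are adapted and c\`adl\`ag with square-integrable suprema, and $C$ is nondecreasing with $C(0)=0$. The smallest such $X$, evaluated at $t$, is the $g_\Gamma$-expectation $\cE^{g,\phi}_t[\xi]$ of \cite{Pe,PX}.
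\end{definition}

This operator was constructed by S.~Peng \cite[Section 4]{Pe}: if a constrained supersolution with terminal value $\xi\in L^2(\cF_T)$ exists, then a smallest one exists, and
\begin{equation}\label{peng}
\cE^{g,\phi}_t[\xi]=\sup_m\cE^{g_m}_t[\xi],\qquad 0\le t\le T.
\end{equation}
The hypothesis holds for every bounded $\xi$. By (A3) one may take $Y=0$ and $X=\|\xi\|_\infty$ on $[0,T)$, with a single jump of $C$ at $T$.

\begin{pro}\label{mono}
If $n\le m$ and $\xi\le\eta$ in $L^2(\cF_T)$, then $\cE^{g_n}_t[\xi]\le\cE^{g_m}_t[\eta]$.
\end{pro}

\begin{proof}
Let $(x_1,y_1)$ and $(x_2,y_2)$ solve \eqref{bsde} with data $(g_n,\xi)$ and $(g_m,\eta)$. They form $g_n$-triples with $K_1=0$ and $dK_2=(m-n)\phi(s,x_2,y_2)\,ds\ge0$. Proposition \ref{est} applies between $t$ and $\theta=\inf\{s\ge t:x_1(s)\le x_2(s)\}\le T$. On the event $\{x_1(t)>x_2(t)\}\in\cF_t$ we have $x_1(\theta)=x_2(\theta)$ by continuity, so the estimate shows that this event is null.
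\end{proof}

\section{Dynkin's game under ambiguity}

In the game of \cite{CK}, the running reward $g(s,X(s),Y(s))$ is fixed before the players move. Under $g$-expectation, each pair $(\tau,\sigma)$ has its own BSDE. We follow the solution of that BSDE only until it meets $X$. The first result is Theorem 3.1 of \cite{Wu}.

\begin{thm}\label{main}
Let $g$ satisfy (A1)--(A3), let $L,U\in S^2$ with $L\le U$, and let $(X,Y,K)$ solve the reflected BSDE of Definition \ref{rbsde}. For $t\in[0,T]$ put
\begin{equation}\label{hit}
\tau_t^*=\inf\{s\ge t:X(s)=L(s)\}\wedge T,\qquad
\sigma_t^*=\inf\{s\ge t:X(s)=U(s)\}\wedge T.
\end{equation}
Then, for all $\tau,\sigma\in\cT_t$,
\begin{equation}\label{saddle}
\cE^g_t[R(\tau,\sigma_t^*)]\le X(t)\le\cE^g_t[R(\tau_t^*,\sigma)].
\end{equation}
In particular, $(\tau_t^*,\sigma_t^*)$ is a saddle point and $\underline V_t=\overline V_t=X(t)$.
\end{thm}

\begin{proof}
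For the left inequality take $\sigma=\sigma_t^*$ and $\varepsilon=1$. For the right one take $\tau=\tau_t^*$ and $\varepsilon=-1$. Let $(x,y)$ solve \eqref{bsde} with $\xi=R(\tau,\sigma)$, and put $D=x-X$ and $\rho=\tau\wedge\sigma$. We must show that the event $A=\{\varepsilon D(t)>0\}\in\cF_t$ is null.

By \eqref{const}, $x(\rho)=R(\tau,\sigma)$. We have $L\le X\le U$, with $X(\tau_t^*)=L(\tau_t^*)$ always and $X(\sigma_t^*)=U(\sigma_t^*)$ on $\{\sigma_t^*<T\}$. By \eqref{skor} and continuity, $K^+$ is constant on $[t,\tau_t^*]$ and $K^-$ is constant on $[t,\sigma_t^*]$. So in both cases
\begin{equation}\label{signs}
\varepsilon D(\rho)\le0\qquad\text{and}\qquad\varepsilon\,dK\ge0\ \text{ on }[t,\rho].
\end{equation}

Let $\theta=\inf\{s\ge t:\varepsilon D(s)\le0\}$. By \eqref{signs}, $\theta\le\rho$ and $D\,dK\ge0$ on $[t,\theta]$. Proposition \ref{est}, applied to $(x,y,0)$ and $(X,Y,K)$, gives
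\[
1_AD(t)^2\le e^{cT}E[1_AD(\theta)^2\mid\cF_t].
\]
Since $D$ is continuous, $D(\theta)=0$ on $A$. Hence the right side vanishes, and $P(A)=0$.
\end{proof}

\begin{remark}
The saving is in the complete argument. If the comparison theorem for super- and subsolutions is granted, the deduction in \cite{DQS} is short too. That theorem is usually proved by linearizing the generator, introducing an exponential adjoint process and checking its integrability, as in \cite{EPQ}, or by a Tanaka-type formula for the positive part. Here the single stopping time $\theta$ replaces these tools. The $g$-martingale properties of $X$ and the monotonicity of $\cE^g$ are no longer separate steps. What we use instead is continuity, since paths with jumps can cross without meeting.
\end{remark}

We turn to the constrained game, whose values are given by \eqref{values} with
\[
J(\tau,\sigma)=\cE^{g,\phi}_t[R(\tau,\sigma)].
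\]
Let $L\le U$ be continuous, adapted and bounded by a constant, with $L$ nondecreasing. Let $X^m$ solve the reflected BSDE with generator $g_m$; its existence is checked in Remark \ref{exist}. Write $(\tau_m,\sigma_m)$ for its hitting times \eqref{hit}, and put $J_m(\tau,\sigma)=\cE^{g_m}_t[R(\tau,\sigma)]$. Theorem \ref{main} and Proposition \ref{mono} give
\[
X^m(t)\le J_m(\tau_m,\sigma_{m+1})\le J_{m+1}(\tau_m,\sigma_{m+1})\le X^{m+1}(t).
\]
This holds for each $t$, so $L\le X^m\le X^{m+1}\le U$ on $[0,T]$ by continuity. Therefore $\tau_m$ increases and $\sigma_m$ decreases with $m$. As the filtration is right-continuous, the limits
\begin{equation}\label{lim}
\tau_t^*=\lim_m\tau_m,\qquad\sigma_t^*=\lim_m\sigma_m
\end{equation}
belong to $\cT_t$.

The next result is Theorem 3.2 of \cite{Wu}. There $L\le U$ and (A3) are part of the definitions, and the barriers are also assumed nonnegative, which we do not need.

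\begin{thm}\label{constrained}
Let $g$ and $\phi\ge0$ satisfy (A1)--(A3). Let $L\le U$ be continuous, adapted and bounded by a constant, with $L$ nondecreasing. Then the pair \eqref{lim} is a saddle point of the constrained game, and the value is $v=\lim_mX^m(t)$.
\end{thm}

\begin{proof}
We verify \eqref{goal}. Fix $\tau,\sigma\in\cT_t$.

The path $s\mapsto R(s,\sigma)$ equals $L(s)$ up to time $\sigma$ and $U(\sigma)\ge L(\sigma)$ afterwards, so it is nondecreasing. By Theorem \ref{main}, Proposition \ref{mono} and \eqref{peng},
\[
X^m(t)\le J_m(\tau_m,\sigma)\le J_m(\tau_t^*,\sigma)\le J(\tau_t^*,\sigma).
\]
Thus $v\le J(\tau_t^*,\sigma)$.

For $n\le m$, Proposition \ref{mono} and Theorem \ref{main} give
\[
J_n(\tau,\sigma_m)\le J_m(\tau,\sigma_m)\le X^m(t)\le v.
\]
On $\{\tau\le\sigma_t^*\}$ we have $R(\tau,\sigma_m)=L(\tau)$ for every $m$. On $\{\sigma_t^*<\tau\}$ we have $R(\tau,\sigma_m)=U(\sigma_m)$ for large $m$, and $U(\sigma_m)\to U(\sigma_t^*)$. So $R(\tau,\sigma_m)\to R(\tau,\sigma_t^*)$ boundedly, and \eqref{cont} for $g_n$ yields $J_n(\tau,\sigma_t^*)\le v$. Taking the supremum over $n$ gives $J(\tau,\sigma_t^*)\le v$.
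\end{proof}

\begin{remark}\label{exist}
The processes $X^m$ exist under the assumptions of Theorem \ref{constrained}. The one-barrier existence theorem of N.~El Karoui et al.\ \cite{EK}, after a change of sign, says the following. For $U\in S^2$ and $\xi\in L^2(\cF_T)$ with $\xi\le U(T)$, there is a $g_m$-triple $(X,Y,-K^-)$ on $[0,T]$ with $X(T)=\xi$, $X\le U$ and $\int_0^T(U-X)\,dK^-=0$, where $K^-\in S^2$ is nondecreasing and starts from $0$.

Take $\xi=L(T)$, fix $t$, and let $\sigma=\inf\{s\ge t:X(s)=U(s)\}\wedge T$. Then $K^-$ is constant on $[t,\sigma]$ and $X(\sigma)\ge L(\sigma)\ge L(t)$. Propositions \ref{est} and \ref{mono}, together with \eqref{const}, give
\[
X(t)=\cE^{g_m}_t[X(\sigma)]\ge\cE^{g_m}_t[L(t)]=L(t).
\]
By continuity $X\ge L$ on $[0,T]$, so Definition \ref{rbsde} is satisfied with $K^+=0$.
\end{remark}

\begin{remark}
The approximation by $g_m$ and the double limit in the second half of the last proof are Wu's. Working with the reward $R$ itself removes two further steps of \cite{Wu}: the continuity from below of $\cE^{g,\phi}$, and the separate computation of the payoff at the limiting pair.
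\end{remark}

\begin{remark}
Keep the assumptions of Theorem \ref{constrained} except the monotonicity of $L$, and suppose that the $X^m$ exist. Then the constrained game still has the value $v$. The second half of the proof is unchanged and gives $\overline V_t\le v$. Also $X^m(t)\le J_m(\tau_m,\sigma)\le J(\tau_m,\sigma)$ for every $\sigma$, so $v\le\underline V_t$. We do not claim that $\tau_t^*$ is optimal in this case.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BY} E.~Bayraktar, S.~Yao: Doubly reflected BSDEs with integrable parameters and related Dynkin games. Stochastic Process. Appl. 125 (2015), 4489--4542.

\bibitem{CE} S.~N.~Cohen, R.~J.~Elliott: Existence, uniqueness and comparisons for BSDEs in general spaces. Ann. Probab. 40 (2012), 2264--2297.

\bibitem{CK} J.~Cvitani\'c, I.~Karatzas: Backward stochastic differential equations with reflection and Dynkin games. Ann. Probab. 24 (1996), 2024--2056.

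\bibitem{DQS} R.~Dumitrescu, M.-C.~Quenez, A.~Sulem: Generalized Dynkin games and doubly reflected BSDEs with jumps. Electron. J. Probab. 21 (2016), no.~64, 1--32. Statement numbers refer to arXiv:1310.2764.

\bibitem{Dy} E.~B.~Dynkin: Game variant of a problem on optimal stopping. Soviet Math. Dokl. 10 (1969), 270--274.

\bibitem{EK} N.~El Karoui, C.~Kapoudjian, E.~Pardoux, S.~Peng, M.-C.~Quenez: Reflected solutions of backward SDE's, and related obstacle problems for PDE's. Ann. Probab. 25 (1997), 702--737.

\bibitem{EPQ} N.~El Karoui, S.~Peng, M.-C.~Quenez: Backward stochastic differential equations in finance. Math. Finance 7 (1997), 1--71.

\bibitem{KR} T.~Klimsiak, M.~Rzymowski: Mokobodzki's intervals: an approach to Dynkin games when value process is not a semimartingale. arXiv:2407.15601 (2024).

\bibitem{PP} E.~Pardoux, S.~Peng: Adapted solution of a backward stochastic differential equation. Systems Control Lett. 14 (1990), 55--61.

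\bibitem{Pe} S.~Peng: Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob--Meyer's type. Probab. Theory Related Fields 113 (1999), 473--499.

\bibitem{PX} S.~Peng, M.~Xu: Reflected BSDE with a constraint and its applications in an incomplete market. Bernoulli 16 (2010), 614--640.

\bibitem{Wu} H.~Wu: Dynkin game under ambiguity in continuous time. arXiv:1107.3184 (2011).

\end{thebibliography}

\end{document}
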